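# SHARP SAMPLING SIZES FOR THE CONVERGENCE OF A PROXIMAL STOCHASTIC GRADIENT ALGORITHM FOR NON-CONVEX AND NON-SMOOTH COMPOSITE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal stochastic gradient algorithm with a constant step size and adaptive sampling sizes $N_k\ge ck^\gamma$. The loss and the regularizer may both be non-convex, and the regularizer may be discontinuous and extended-valued. Zhang and Li proved that limit points are critical when $\gamma>1$. For semi-algebraic and more general tame objectives, we determine the growth exponent needed for the whole sequence to converge. If the gradient noise has $q\ge2$ moments, then almost every bounded run converges to a critical point when $\gamma>\max\{1,(q+2)/(2q-2)\}$. For every smaller $\gamma$ this fails on a semi-algebraic problem. With four moments, any $\gamma>1$ therefore suffices, although the trajectory may have infinite length. We also obtain almost sure last-iterate rates for the objective values, the stationarity measure and the iterates.

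**Keywords.** Adaptive sampling; Convergence of iterates; Lipschitz selection; Non-convex and non-smooth; O-minimal structure; Proximal stochastic gradient.

## 1. INTRODUCTION

We consider the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x).\tag{1.1}$$

**Assumption 1.1.** The data of (1.1) have the following properties.

(A.1) $f:\mathbb R^d\to\mathbb R$ is differentiable and $\nabla f$ is $L$-Lipschitz.

(A.2) $h:\mathbb R^d\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below.

(A.3) The restriction of $F$ to each closed ball is definable in a fixed polynomially bounded o-minimal structure.

Condition (A.3) holds if $F$ is semi-algebraic, and also if $f$ is real analytic and $h$ is semi-algebraic. It covers logistic and tanh losses on finite data sets, combined with the $l_0$, $l_{1/2}$, SCAD or MCP penalties or with rank constraints.

The gradient of $f$ is available through unbiased samples $G(x,\xi)$. This is the case when $f$ is an expected loss, or a finite sum sampled with replacement. At iteration $k$ one forms

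$$g_k:=\frac1{N_k}\sum_{i=1}^{N_k}G(x_k,\xi_{k,i})\tag{1.2}$$

and takes a proximal step of constant size. We ask how fast $N_k$ has to grow for the iterates to converge.

**Literature review and motivation.** For convex $f$ and $h$, the results of Atchadé, Fort and Moulines [1] give convergence of bounded runs when $\sum_k1/N_k<\infty$. For non-convex $f$ and $h$, Xu, Jin and Yang [2] proved complexity bounds for a randomly selected iterate.

The closest work is that of Zhang and Li [3]. Their Theorem 4.1 covers $N_k\asymp k^\gamma$ with $\gamma>1$. It shows that limit points are critical and gives the rate $\mathcal O(k^{-1/2})$ for the expected stationarity measure of a random iterate. Their Theorem 4.2 gives rates for expected objective values. It assumes a semi-algebraic $F$, bounded iterates and geometrically decreasing variance tolerances. Convergence of the iterates is not established in [3]. In addition, their Theorem 4.2 uses a Kurdyka–Łojasiewicz (KL) inequality in expectation from [4], which N. Zhang [5] has since shown can fail. We do not use that inequality.

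The classical KL method [6] proves convergence by showing that the trajectory has finite length. It has been extended to variance-reduced methods [5] and to inexact proximal reshuffling [7]. Atenas, Jofré, Pérez-Aros and Torregrosa-Belén [8] treat non-convex regularizers with growing sample averages. They obtain convergence of the iterates, with rates, when the sampling errors are controlled at a summable rate. Arguments based on finite length or summable errors cannot reach $\gamma\le2$: already for $f=h=0$ the steps have size of order $N_k^{-1/2}$.

Cancellation in the noise has been exploited for vanishing step sizes, in smooth problems [9] and in a normal-map proximal method [10]. Lai and Song [11] and Chzhen and Schechtman [12] use Lipschitz stratifications to study subgradient sequences of locally Lipschitz functions. Here the step size does not vanish, and $F$ need not be continuous.

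TABLE 1. Guarantees for proximal methods with growing samples.

| Result | Problem class | Sampling requirement | Conclusion |
|---|---|---|---|
| [1] | convex | $\sum 1/N_k<\infty$ | iterates converge |
| [3, Theorem 4.1] | non-convex | $\gamma>1$ in the worst case | limit points are critical |
| [3, Theorem 4.2] | semi-algebraic | geometric in the worst case | rates for expected values |
| [8] | KL | summable sampling errors | iterates converge, with rates |
| This paper | (A.3) | $\gamma>\gamma_q$, a sharp exponent | iterates converge, with rates |

**Contributions.** Let the noise have $q\ge2$ moments, and set

$$\gamma_q:=\max\Big\{1,\frac{q+2}{2q-2}\Big\},\qquad p^\star:=\min\Big\{\gamma,\frac{2(q-1)\gamma-2}{q}\Big\}.\tag{1.3}$$

Then $p^\star>1$ if and only if $\gamma>\gamma_q$. If $q\ge4$ and $\gamma>1$, then $p^\star=\gamma$.

- If $\gamma>\gamma_q$, almost every bounded run converges to a critical point $x^\star$ (Theorem 4.2). For $q\ge4$, this includes the schedule $N_k\asymp k^{1+\kappa}$ of [3, Corollary 4.1] for every $\kappa>0$.
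- For every $s<\min\{p^\star,1/(1-2\vartheta)\}$, where $\vartheta\in(0,\frac12)$ depends only on $F$ and $x^\star$,
$$|F(x_k)-F(x^\star)|+\operatorname{dist}(0,\partial F(x_k))^2=\mathcal O(k^{-s}),\qquad\|x_k-x^\star\|^2=\mathcal O(k^{1-s}).\tag{1.4}$$
- For every $\gamma<\gamma_q$, convergence fails with positive probability on a semi-algebraic problem with compact domain (Theorem 5.1). In particular, summable variances, as assumed in [3, Theorem 4.1], do not imply convergence of the iterates.

The main step is Proposition 4.2. It says that, over a long run of iterations, the objective can rise by little more than the squared error of a single step.

Several ingredients come from earlier work. Lemma 4.3 is a variant of the extension property for vector fields on Lipschitz stratifications [13, 14, 15], which we derive from the selection theorem of Fefferman and Shvartsman [16]. Following a trajectory stratum by stratum is an idea used in [11]. Lemma 4.2 is Young's estimate [17] at the critical exponent, and Lemma 3.1 uses the truncation of Fuk and Nagaev [18].

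## 2. NOTATIONS AND PRELIMINARIES

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$, the closed ball is $B(y,\rho)$, and the distance to the empty set is $+\infty$. The Fréchet and limiting subdifferentials [19] are $\hat\partial F$ and $\partial F$. A point $x$ is critical if $0\in\partial F(x)$. We put

$$F_k:=F(x_k),\qquad Z_k:=(x_k,F_k)\in\mathbb R^{d+1},\qquad e_k:=g_k-\nabla f(x_k).$$

A time interval $I=[a,b]$ consists of integers and has duration $|I|=b-a$. The positive constants $c,C$ may change from line to line.

Let $\mathcal G:=\{(x,v):v\in\hat\partial F(x)\}$. A *$\kappa$-Lipschitz field* on a subset of $\mathcal G$ is a map $w$ into $\mathbb R^d$ with $\|w(x,v)-w(x',v')\|\le\kappa\|x-x'\|$. Such a map depends on $x$ only, and we write $w(x)$.

### 2.2. Preliminaries

**Assumption 2.1.** Let $\mathcal F_k$ be the information available before the batch of iteration $k$ is drawn, and let $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. The samples $\xi_{k,i}$ are independent copies of $\xi$, independent of $\mathcal F_k$. The map $G$ is measurable, and:

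(A.4) $\mathbb E\,G(x,\xi)=\nabla f(x)$ for every $x$.

(A.5) For some $q\ge2$, the function $x\mapsto\mathbb E\|G(x,\xi)-\nabla f(x)\|^q$ is bounded on bounded sets.

**Definition 2.1.** (O-minimal structure [20, 21]) An o-minimal structure is a collection of subsets of the spaces $\mathbb R^n$, called definable sets. It contains the semi-algebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable if its graph is. The structure is polynomially bounded if every definable function $\mathbb R\to\mathbb R$ is $\mathcal O(t^n)$ at $+\infty$ for some $n$.

A definable family is the family of fibers of one definable set. We use the standard results of [20, 21]: monotonicity, definable choice, $C^1$ cell decomposition, dimension theory, and uniform bounds on the number of cells in a definable family. We also need two further theorems.

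**Lemma 2.1.** (Preparation [22]) *Let $g:\mathbb R^n\times\mathbb R\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. Then $\mathbb R^{n+1}$ is covered by finitely many definable sets, on each of which*
$$g(\omega,t)=|t-\theta(\omega)|^rA(\omega)u(\omega,t).$$
*Here $r\in\mathbb R$, the functions $\theta,A,u$ are definable, and $|u-1|<\frac12$.*

**Lemma 2.2.** (Lipschitz selection [16, Theorem 1.2]) *Assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. Suppose that the restriction to any set of at most $2^d$ points has a $\kappa$-Lipschitz selection, where $\kappa>0$. Then there is a $C\kappa$-Lipschitz selection on the whole space, with $C$ depending only on $d$.*

Our rates involve the following exponent, named after Euler's identity for homogeneous functions.

**Definition 2.2.** (Euler exponent) Let $U$ be a closed ball, let $z\in\mathbb R$, and put
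$$\mathcal G_H:=\{(x,v)\in\mathcal G:\ x\in U,\ H\le F(x)-z\le4H\}.$$
A number $\vartheta\in(0,\frac12)$ is an Euler exponent for $(U,z)$ if there is $C$ such that, for every small $H>0$, some $C$-Lipschitz field $w$ on $\mathcal G_H$ satisfies

$$\|w(x)\|\le CH^\vartheta,\qquad\langle w(x),v\rangle\ge H\qquad\text{for all }(x,v)\in\mathcal G_H.\tag{2.1}$$

An Euler exponent at $\bar x$ is one for $(U,F(\bar x))$, where $U$ is some ball of positive radius centered at $\bar x$.

Euler exponents always exist under (A.3), by Lemma 4.4. For an example, let $F$ be convex with $\operatorname{dist}(x,\operatorname{argmin}F)\le C(F(x)-\min F)^\theta$ near a minimizer. The field $w(x)=x-\operatorname{proj}_{\operatorname{argmin}F}(x)$ shows that every $\vartheta\in(0,\frac12)$ with $\vartheta\le\theta$ is an Euler exponent there.

## 3. ALGORITHM

**Algorithm 1** Proximal stochastic gradient with adaptive sampling

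1. **Input:** $x_0\in\operatorname{dom}h$, a step size $0<\alpha<1/L$, and constants $\underline c,\gamma>0$.
2. **for** $k=0,1,2,\dots$ **do**
3. Choose any $\mathcal F_k$-measurable integer $N_k\ge\underline c\,(k+1)^\gamma$.
4. Compute $g_k$ by (1.2), and select measurably
$$x_{k+1}\in\operatorname*{argmin}_x\Big\{h(x)+\frac1{2\alpha}\|x-x_k+\alpha g_k\|^2\Big\}.\tag{3.1}$$
5. **end for**

### 3.1. Choice of the sampling size $N_k$

The size $N_k$ may come from any test on earlier or pilot samples, such as the variance test of [3]. We require only the lower bound in line 3, which has the order of the worst-case schedule in [3, Corollary 4.1]. Its purpose is to ensure the following pathwise condition.

$(\mathrm E_p)$ For every sufficiently large power of two $K$,
$$\Big\|\sum_{k=a}^{b-1}e_k\Big\|^2\le K^{-p}(b-a)\qquad\text{whenever }K\le a<b\le4K.$$

**Lemma 3.1.** *Let Assumption 2.1 hold and let $0<p<p^\star$. Then $(\mathrm E_p)$ holds almost surely on the event that $\{x_k\}$ is bounded.*

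*Proof.* See Appendix 7.1. □

**Remark 3.1.** Suppose that $F$ is coercive, the noise variance is globally bounded, and $\gamma>1$. Then almost every run is bounded. Indeed, $\sum\|e_k\|^2<\infty$ almost surely, and the proof of Lemma 4.1 gives $F_{k+1}\le F_k+C\|e_k\|^2$.

## 4. MAIN RESULTS

Subsection 4.1 contains deterministic estimates on a window $[K,4K]$. Subsection 4.2 derives convergence and rates from them.

### 4.1. Non-convex and non-smooth problems on one window

Let Assumption 1.1 hold. Fix a sequence that satisfies (3.1) and $(\mathrm E_p)$ and lies in a closed ball $U_0$. In this subsection $K$ is a large power of two, all times belong to $[K,4K]$, and constants do not depend on $K$. Put

$$\mu:=1/\alpha-L,\qquad\eta:=\max\{1,1/\mu\}K^{-p},\qquad\ell:=\log K.$$

The optimality condition for (3.1) gives

$$v_{k+1}:=\nabla f(x_{k+1})-g_k-(x_{k+1}-x_k)/\alpha\in\hat\partial F(x_{k+1}).$$

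Write $S(a,b):=\sum_{k=a+1}^bv_k$.

**Lemma 4.1.** *For $a<b$,*

$$F_{k+1}-F_k\le-\tfrac\mu4\|x_{k+1}-x_k\|^2+\eta,\tag{4.1}$$

$$\|S(a,b)\|\le C\|x_b-x_a\|+\sqrt{\eta(b-a)},\tag{4.2}$$

$$\langle x_b-x_a,S(a,b)\rangle\le-\tfrac\mu4\|x_b-x_a\|^2+\eta(b-a).\tag{4.3}$$

*Proof.* Compare $x_{k+1}$ with $x_k$ in (3.1) and use (A.1). This gives
$$F_{k+1}-F_k\le-\tfrac\mu2\|x_{k+1}-x_k\|^2+\|e_k\|\,\|x_{k+1}-x_k\|,$$
which implies (4.1). The other two bounds follow from (A.1), $(\mathrm E_p)$ and the identity
$$S(a,b)=\nabla f(x_b)-\nabla f(x_a)-\frac{x_b-x_a}\alpha-\sum_{k=a}^{b-1}e_k.\qquad\square$$

**Lemma 4.2.** *Let $\Lambda\ge\eta$, and suppose that*

$$\|x_{i'}-x_i\|^2\le\Lambda(i'-i)\qquad\text{for }a\le i<i'\le b.\tag{4.4}$$

*If $w$ is a $\kappa$-Lipschitz field defined at $(x_k,v_k)$ for $a<k\le b$, then*
$$\Big|\sum_{k=a+1}^b\langle w(x_k),v_k\rangle-\langle w(x_b),S(a,b)\rangle\Big|\le C\kappa\Lambda(b-a)\ell.$$

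*Proof.* Let $D(a,b)$ be the expression inside the absolute value. It vanishes if $b=a+1$. For $a<m<b$,
$$D(a,b)=D(a,m)+D(m,b)+\langle w(x_m)-w(x_b),S(a,m)\rangle.$$
By (4.2) and (4.4), the last term is at most $C\kappa\Lambda(b-a)$ in absolute value. Repeated bisection has $\mathcal O(\ell)$ levels, and the durations on each level sum to at most $b-a$. □

For $R_1,R_2>0$, equip $\mathbb R^d\times\mathbb R$ with the norm
$$\|(u,\zeta)\|_*:=\big(\|u\|^2/R_1^2+\zeta^2/R_2^2\big)^{1/2}.$$
A *box of size $(\rho,H)$* is a set $Q=B(\bar y,\rho)\times[\bar z-H,\bar z+H]$ with $\rho,H>0$. We put
$$\mathcal G_Q:=\{(x,v)\in\mathcal G:x\in U_0,\ (x,F(x))\in Q\}.$$

**Lemma 4.3.** *There are an integer $M\ge1$ and a constant $C$, depending only on $F$ and $U_0$, with the following property. Let $R_1,R_2>0$, and let $X$ be either $\mathbb R^{d+1}$ or a hyperplane $\mathbb R^d\times\{z_0\}$. Then there are closed sets*
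$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^{\dim X}=X$$
*such that, for each $j\ge0$ and each box $Q$ of size $(\rho,H)$ disjoint from $X^{j-1}$, the set $X^j\cap Q$ splits into at most $M$ pieces as follows. For any two points $(y,z)$ and $(y',z')$ of the same piece, there is a $\kappa$-Lipschitz field $w$ on $\mathcal G_Q$ with*
$$\|w(x)-(y'-y)\|\le\kappa\rho,\qquad|\langle w(x),v\rangle-(z'-z)|\le\kappa H,\qquad\kappa:=\frac{C\operatorname{diam}_*Q}{\operatorname{dist}_*(Q,X^{j-1})}.$$

*Proof.* See Appendix 7.3. □

In the setting of Lemma 4.3, suppose that $Z_k\in Q$ for all $k\in[a,b]$ and that (4.4) holds with $\Lambda\ge\eta$. Put $T=b-a$. Lemma 4.2 and (4.2), applied to the field $w$, give

$$\big|\langle y'-y,S(a,b)\rangle-(z'-z)T\big|\le C\kappa\big(HT+\rho\sqrt{\Lambda T}+\Lambda T\ell\big).\tag{4.5}$$

We first use (4.5) to bound the displacement by the oscillation of the objective.

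**Proposition 4.1.** *There is a constant $C_0\ge1$ for which the following holds with $\Gamma:=C_0\ell^{2d+2}$. If $H\ge\eta$ and $F_k$ varies by at most $H$ on $[a,b]$, then (4.4) holds with $\Lambda=\Gamma H$.*

*Proof.* Apply Lemma 4.3 with $X=\mathbb R^d\times\{F_a\}$, $R_1=1$ and $R_2=\sqrt H$. We regard the sets $X^j$ also as subsets of $\mathbb R^d$. Let $\theta=c_0/\ell$, where $c_0\in(0,\frac14)$ is a small constant.

For $0\le j\le d$, let $\mathcal I_j$ consist of the intervals $I\subset[a,b]$ of positive duration for which $x(I):=\{x_k:k\in I\}$ satisfies
$$\operatorname{diam}x(I)\le\theta\operatorname{dist}(x(I),X^{j-1}).$$
Each $\mathcal I_j$ is closed under passing to subintervals, and $\mathcal I_0$ contains every interval. Define
$$\Lambda_j:=\max\Big\{H,\ \max_{I\in\mathcal I_j}\frac{(\operatorname{diam}x(I))^2}{|I|}\Big\},\qquad\Lambda_{d+1}:=H.$$
It suffices to prove $\Lambda_j\le C_1\theta^{-2}\Lambda_{j+1}$ for $0\le j\le d$, where $C_1$ is a large constant chosen after $c_0$.

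Suppose this fails for some $j$. Let $I=[i,i']\in\mathcal I_j$ attain $\Lambda_j$, and let $r=\operatorname{diam}x(I)$. Maximality gives $r=\|x_{i'}-x_i\|$, and

$$r^2=\Lambda_j|I|>C_1\theta^{-2}\Lambda_{j+1}|I|\ge C_1\theta^{-2}H|I|.\tag{4.6}$$

By (4.1), every step has length at most $C\sqrt H$. For large $C_1$, this is at most $\min\{\theta c_0r/8,\ r/(2M)\}$.

*Case 1: some $k\in I$ has $\operatorname{dist}(x_k,X^j)\ge c_0r$.* Then $j<d$. One endpoint of $I$ gives an iterate at distance at least $r/2$ from $x_k$. Move from $k$ towards that endpoint until the distance from $x_k$ first reaches $\theta c_0r/8$. The interval $J$ so obtained satisfies
$$\theta c_0r/8\le\operatorname{diam}x(J)\le\theta c_0r/2,\qquad\operatorname{dist}(x(J),X^j)\ge c_0r/2.$$
Hence $J\in\mathcal I_{j+1}$, and $(\theta c_0r/8)^2\le\Lambda_{j+1}|I|$. This contradicts (4.6) if $C_1\ge64/c_0^2$.

*Case 2: for each $k\in I$ there is $y_k\in X^j$ with $\|y_k-x_k\|\le c_0r$.* Let $Q=B(x_i,2r)\times[F_a-H,F_a+H]$. Then $\operatorname{diam}_*Q\le6r$ and $\operatorname{dist}_*(Q,X^{j-1})\ge r/(2\theta)$, so $\kappa\le C\theta$.

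For $n=0,\dots,M$, take the first time in $I$ at which $\|x_k-x_i\|\ge nr/M$. The corresponding $M+1$ iterates are at mutual distance at least $r/(2M)$. For two of these times $k<k'$, the points $(y_k,F_a)$ and $(y_{k'},F_a)$ lie in the same piece of $X^j\cap Q$. Since (4.4) holds on $I$ with $\Lambda=\Lambda_j$, inequality (4.5) gives
$$|\langle y_{k'}-y_k,S(k,k')\rangle|\le C\theta\ell r^2=Cc_0r^2.$$
Also $\|S(k,k')\|\le Cr$ by (4.2). Hence $|\langle x_{k'}-x_k,S(k,k')\rangle|\le Cc_0r^2$. Now (4.3) and (4.6) yield
$$\frac{\mu r^2}{16M^2}\le Cc_0r^2+\eta|I|\le(Cc_0+1/C_1)r^2,$$
where $C$ does not depend on $c_0$ or $C_1$. This is false for small $c_0$ and large $C_1$. □

Summing (4.1) bounds the increase of the objective on the window by $3K\eta$. The next result removes almost all of the factor $K$.

**Proposition 4.2.** *Let $\varepsilon\in(0,1)$. If $K$ is large enough, then $F_b-F_a\le K^\varepsilon\eta$ for all $K\le a<b\le4K$.*

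*Proof.* Constants in this proof may depend on $\varepsilon$. Call $[a,b]$ a *climb of height $F_b-F_a>0$* if $F_a\le F_k\le F_b$ for all $k\in[a,b]$. We use two facts.

(a) If $i<i'$ and $F_{i'}-F_i\ge H>0$, then $[i,i']$ contains a climb of height at least $H$. To see this, maximize $F_b-F_a$ over $i\le a<b\le i'$.

(b) Let $H\ge\eta$. Each endpoint of a climb $[a,b]$ of height at least $H$ is an endpoint of a subclimb with height in $[H,2H]$. For the left endpoint, stop at the first time with $F_k\ge F_a+H$. For the right endpoint, start at the last time with $F_k\le F_b-H$. By (4.1), the overshoot is at most $\eta$.

Suppose that the proposition fails for a large $K$.

*Step 1: choice of a scale.* For $H\in[\eta,K^\varepsilon\eta]$, let $T(H)$ be the least duration of a climb of height at least $H$. Then $1\le T(H)\le3K$. Put $A=3/\varepsilon$. The function $T$ is non-decreasing and left continuous, so $T(H)/H^A$ attains its minimum at some $H_0$. With $T_0=T(H_0)$,

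$$T(H)\ge(H/H_0)^AT_0,\qquad H_0\ge(3K)^{-1/A}K^\varepsilon\eta\ge K^{\varepsilon/2}\eta.\tag{4.7}$$

The second bound follows from the first at $H=K^\varepsilon\eta$.

Fix a climb $I_0$ of duration $T_0$ and height at least $H_0$. Apply Lemma 4.3 with $X=\mathbb R^{d+1}$, $R_1=\sqrt{H_0T_0}$ and $R_2=H_0$. Define
$$\delta_{d+1}:=K^{-\varepsilon/4},\qquad\delta_{j-1}:=\delta_j^{1/(4A+4)}\quad(0\le j\le d+1).$$
Each $\delta_j$ is a fixed negative power of $K$. We prove the following statement by downward induction on $j$.

$(\mathrm P_j)$ If $k$ is an endpoint of a climb in $I_0$ of height at least $\delta_jH_0$, then $\operatorname{dist}_*(Z_k,X^j)\le\delta_j^{1/4}$.

The statement $(\mathrm P_{d+1})$ is trivial. The statement $(\mathrm P_{-1})$ is false, because $X^{-1}=\emptyset$. Thus the induction step will finish the proof.

Assume $(\mathrm P_j)$ and write $\delta=\delta_{j-1}$. Suppose that an endpoint $k$ violates $(\mathrm P_{j-1})$. By (b), $k$ is an endpoint of a climb $I_1\subset I_0$ with height in $[\delta H_0,2\delta H_0]$.

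*Step 2: a climb without fast parts.* We claim that $I_1$ contains a climb $[a,b]$, of height $H\in[c\delta H_0,2\delta H_0]$ and duration $T$, such that

$$a\le i<i'\le b,\quad F_{i'}-F_i\ge\frac H{2M}\quad\Longrightarrow\quad i'-i\ge\delta^{1/8}T.\tag{4.8}$$

Start with $I_1$. Whenever (4.8) fails, use (a) to pass to a subclimb. Its height is at least $1/(2M)$ times the previous height, and its duration is less than $\delta^{1/8}$ times the previous duration. Durations lie in $[1,3K]$, so the number of replacements is bounded independently of $K$. This proves the claim. By (4.7),

$$H\ge cK^{\varepsilon/4}\eta,\qquad\sqrt{HT}\ge c\,\delta^{(A+1)/2}R_1.\tag{4.9}$$

*Step 3: a box around the climb.* Let
$$Q=B\big(x_a,2\sqrt{\Gamma HT}\big)\times[F_a-2H,F_a+2H].$$
By Proposition 4.1, $Q$ contains $Z_i$ for all $i\in[a,b]$. Since $T\le T_0$, we have $\operatorname{diam}_*Q\le C\sqrt{\Gamma\delta}$. Proposition 4.1 on $I_1$ also gives $\|Z_a-Z_k\|_*\le C\sqrt{\Gamma\delta}$. As $\operatorname{dist}_*(Z_k,X^{j-1})>\delta^{1/4}$, for large $K$ we obtain
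$$\operatorname{dist}_*(Q,X^{j-1})\ge\tfrac12\delta^{1/4},\qquad\kappa\le C\Gamma^{1/2}\delta^{1/4}.$$

For $n=0,\dots,M$, let $k_n$ be the first time $i\in[a,b]$ with $F_i\ge F_a+nH/M$. By (4.1) and (4.9), $F_{k_{n+1}}-F_{k_n}\ge H/(2M)$. Each $k_n$ is an endpoint of a climb of height at least $H/M\ge\delta_jH_0$. Hence $(\mathrm P_j)$ provides points $(y_n,z_n)\in X^j$ within $*$-distance $\delta^{A+1}$ of $Z_{k_n}$. By (4.9) and $A\ge1$,

$$\|y_n-x_{k_n}\|\le C\delta\sqrt{HT},\qquad|z_n-F_{k_n}|\le C\delta H.\tag{4.10}$$

In particular, these points lie in $Q$.

*Step 4: the contradiction.* Two of the $M+1$ points lie in the same piece of $X^j\cap Q$. Let $i<i'$ be their times and put $T'=i'-i$. Apply (4.5) on $[i,i']$ with $\Lambda=\Gamma H$. Then use (4.10) and $\|S(i,i')\|\le C\sqrt{\Gamma HT}$ to replace the two points by $Z_i$ and $Z_{i'}$. This gives
$$(F_{i'}-F_i)T'\le\langle x_{i'}-x_i,S(i,i')\rangle+C\Gamma^{3/2}\ell\,\delta^{1/4}HT.$$
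The inner product is at most $\eta T'$ by (4.3), and $T\le\delta^{-1/8}T'$ by (4.8). Dividing by $HT'$ yields
$$\frac1{2M}\le\frac\eta H+C\Gamma^{3/2}\ell\,\delta^{1/8}.$$
The right-hand side tends to zero as $K\to\infty$. This contradiction proves $(\mathrm P_{j-1})$. □

### 4.2. Convergence of the iterates and rates

**Lemma 4.4.** *Under (A.3), every pair $(U,z)$ has an Euler exponent.*

*Proof.* See Appendix 7.4. □

**Theorem 4.1.** *Let Assumption 1.1 hold and let $0<\alpha<1/L$. Let $\{x_k\}$ be a bounded sequence satisfying (3.1) and $(\mathrm E_p)$ with $p>1$. Then:*

*i. $x_k$ converges to a critical point $x^\star$, and $F_k\to F(x^\star)$;*

*ii. if $\vartheta$ is an Euler exponent at $x^\star$, then (1.4) holds for every $s<\min\{p,1/(1-2\vartheta)\}$.*

*Proof.* By (4.1), $F_{k+1}\le F_k+Ck^{-p}$ for large $k$. Since $F$ is bounded below on bounded sets, $F_k$ has a finite limit $F_\infty$. Let $U$ be a ball containing a tail of the sequence, and let $\vartheta$ be an Euler exponent for $(U,F_\infty)$. Put
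$$\bar s:=\min\{p,1/(1-2\vartheta)\}>1.$$
Fix $\varepsilon\in(0,\frac12)$ with $\bar s-2\varepsilon>1$.

*Step 1: the lower bound.* Adding the estimates of Proposition 4.2 over successive dyadic windows gives

$$F_\infty-F_k\le Ck^{\varepsilon-p}.\tag{4.11}$$

*Step 2: the time spent at one level.* Let $H\ge K^{2\varepsilon}\eta$, and suppose that $H\le F_k-F_\infty\le4H$ on an interval of duration $T$ in $[K,4K]$. Such an $H$ is small when $K$ is large. We claim that

$$T\le\lceil K^\varepsilon\rceil+C\Gamma H^{2\vartheta-1}.\tag{4.12}$$

Let $n=\lceil K^\varepsilon\rceil$ and assume $T\ge n$. Take $n$ consecutive subintervals of duration $T'=\lfloor T/n\rfloor$. On one of them, say $[a,b]$, we have $F_a-F_b\le3H/n$. By Proposition 4.2, $F_k$ varies on $[a,b]$ by at most
$$3H/n+2K^\varepsilon\eta\le5HK^{-\varepsilon}.$$
Proposition 4.1 therefore gives (4.4) with $\Lambda=5\Gamma HK^{-\varepsilon}$. Apply Lemma 4.2 to the field in (2.1):
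$$HT'\le\sum_{k=a+1}^b\langle w(x_k),v_k\rangle\le CH^\vartheta\sqrt{\Lambda T'}+C\Lambda T'\ell.$$
For large $K$, the last term is at most $HT'/2$. Thus $T'\le CH^{2\vartheta-2}\Lambda$, and (4.12) follows from $T\le2nT'$.

*Step 3: the upper bound.* Put $H_1=K^{2\varepsilon}\max\{\eta,K^{-1/(1-2\vartheta)}\}$. Suppose that $F_m-F_\infty\ge2H_1$ for some $m\in[2K,4K]$. By Proposition 4.2, $F_k-F_\infty\ge\frac32H_1$ on $[K,2K]$.

These values lie in $\mathcal O(\ell)$ ranges $[\frac32H,3H)$ with $H=2^iH_1$, $i\ge0$. One range is visited at least $cK/\ell$ times. Between its first and last visits, Proposition 4.2 keeps $F_k-F_\infty$ in $[H,4H]$. Hence (4.12) gives
$$cK/\ell\le1+\lceil K^\varepsilon\rceil+C\Gamma K^{1-2\varepsilon(1-2\vartheta)},$$
which is false for large $K$. Together with (4.11), this proves

$$|F_k-F_\infty|\le Ck^{2\varepsilon-\bar s}.\tag{4.13}$$

*Step 4: convergence.* By (4.13) and Proposition 4.1, the iterates with $k\in[K,2K]$ form a set of diameter at most $C\Gamma^{1/2}K^{(1+2\varepsilon-\bar s)/2}$. These bounds are summable over powers of two. Therefore $x_k$ converges to a point $x^\star$, and

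$$\|x_k-x^\star\|^2\le Ck^{1+3\varepsilon-\bar s}.\tag{4.14}$$

Inequalities (4.1), (4.2) and (4.13) also give

$$\operatorname{dist}(0,\partial F(x_k))^2\le\|v_k\|^2\le Ck^{2\varepsilon-\bar s}.\tag{4.15}$$

Comparing $x_{k+1}$ with $x^\star$ in (3.1), we find
$$h(x_{k+1})\le h(x^\star)+\langle g_k,x^\star-x_{k+1}\rangle+\frac1{2\alpha}\|x^\star-x_k\|^2.$$
The sequence $g_k$ is bounded and $h$ is lower semicontinuous, so $F_\infty=F(x^\star)$. Since $v_k\to0$, it follows that $0\in\partial F(x^\star)$. This proves i.

Any ball of positive radius centered at $x^\star$ can now serve as $U$. Thus (4.13)–(4.15) hold for every Euler exponent at $x^\star$ and every small $\varepsilon$, which proves ii. □

**Theorem 4.2.** *Let Assumptions 1.1 and 2.1 hold, and run Algorithm 1 with $\gamma>\gamma_q$. Almost surely on the event that $\{x_k\}$ is bounded:*

*i. $x_k$ converges to a critical point $x^\star$ of $F$;*

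*ii. $F$ has an Euler exponent at $x^\star$, and for each such exponent $\vartheta$, the rates (1.4) hold for every*
$$s<s^\star:=\min\{p^\star,1/(1-2\vartheta)\}.$$

*Moreover, $s^\star>1$.*

*Proof.* Apply Lemma 3.1 for all rational $p\in(1,p^\star)$. Then apply Lemma 4.4 and Theorem 4.1 to each bounded run. □

**Corollary 4.1.** *In Theorem 4.2, suppose also that $N_k=\mathcal O(k^\gamma)$, and let $0<s<s^\star$. On almost every bounded run, as $\epsilon\downarrow0$:*

*i. every iterate after the first $\mathcal O(\epsilon^{-2(1+\gamma)/s})$ samples satisfies $\operatorname{dist}(0,\partial F(x_k))\le\epsilon$;*

*ii. every iterate after the first $\mathcal O(\epsilon^{-(1+\gamma)/s})$ samples satisfies $|F(x_k)-F(x^\star)|\le\epsilon$.*

*Proof.* The first $k$ iterations use $\mathcal O(k^{1+\gamma})$ samples. Combine this with (1.4). □

**Remark 4.1.**

i. The exponent in [3, Corollary 4.1] is $2(1+\gamma)>4$. Corollary 4.1 divides it by $s$, which can be taken larger than one. If $q\ge4$ and $1<\gamma\le1/(1-2\vartheta)$, the new exponent is arbitrarily close to $2+2/\gamma<4$. Our constants depend on the problem and on the run, whereas the bound in [3] holds in expectation.

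ii. The rates (1.4) cannot hold in general for $s>\gamma$. Take $d=1$, $h=0$, additive noise equal to $\pm1$ with equal probabilities, and $N_k=\lceil(k+1)^\gamma\rceil$. For $f=x^2/2$ we have $x_{k+1}-(1-\alpha)x_k=-\alpha e_k$, so $F_k=o(k^{-\gamma})$ would force $N_ke_k^2\to0$. For $f=0$ we have $x_k-x^\star=\alpha\sum_{i\ge k}e_i$. By the central limit theorem, the events $F_k=o(k^{-\gamma})$ and $|x_k-x^\star|^2=o(k^{1-\gamma})$ have probability zero in the respective examples.

## 5. COUNTEREXAMPLES

**Theorem 5.1.** *Let $q\ge2$, and let $0<\gamma<\gamma_q$ or $\gamma=1$. There are a semi-algebraic $h$ with compact domain satisfying (A.2), an oracle for $f=0$ satisfying Assumption 2.1, a point $x_0$ and an integer $k_0\ge1$ with the following property. For $\alpha=1$ and $N_k=\lceil(k+k_0)^\gamma\rceil$, the iterates of Algorithm 1 fail to converge with probability at least $\frac12$.*

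*Proof.* First let $\gamma\le1$. Let $h$ be the indicator of $[-1,1]$, let $G=\pm1$ with equal probabilities, and take $x_0=0$, $k_0=1$. The errors $e_k$ are independent, bounded and centered, and their variances have infinite sum. Their partial sums are therefore almost surely unbounded above and below. If $x_k\to x^\star>-1$, then $x_{k+1}\le x_k-e_k$ for all large $k$, which contradicts boundedness. The case $x^\star<1$ is symmetric.

Now let $1<\gamma<\gamma_q$. Then $\lambda:=(q-1)\gamma-q/2$ belongs to $(0,1)$. Fix an integer $m\ge4$ with

$$2m\lambda\ge3,\qquad2m(1-\lambda)\ge4.\tag{5.1}$$

*Step 1: the regularizer.* Write $x=(t,r,y)\in\mathbb R\times\mathbb R\times\mathbb R^2$. Put
$$a_0=(0,0),\quad a_1=(1,0),\quad a_{-1}=(0,1),\qquad\phi_0(t)=1,\quad\phi_{\pm1}(t)=-(2\pm t).$$
For $i\in\{0,1,-1\}$, define
$$\Sigma_i:=\{(t,r,4r^ma_i):|t|\le1,\ 0\le r\le\tfrac12\},\qquad h:=\phi_i(t)r^{2m}\ \text{ on }\Sigma_i.$$
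Set $h=+\infty$ elsewhere. The three sheets meet only where $r=0$, and there $h=0$. Thus $h$ is semi-algebraic and continuous on its compact domain.

*Step 2: one proximal step.* Let $x\in\Sigma_i$ with $|t|\le\frac34$. Let the gradient estimate be $-(0,0,r^mn)$, where $\|n\|\le D$ for a fixed $D$. Asymptotic notation refers to $r\downarrow0$. The next point $x'=(t',r',y')$ minimizes
$$\Psi(x')=h(x')+\tfrac12\|x'-x-(0,0,r^mn)\|^2,$$
so $\Psi(x')\le\Psi(x)=\mathcal O(r^{2m})$. If $r'\ge2r$, then $\Psi(x')\ge r'^2/8-3r'^{2m}\ge r'^2/16$, which is impossible. Hence $r'<2r$, and it follows that $\|x'-x\|=\mathcal O(r^m)$. If $x'\in\Sigma_l$, then
$$\Psi(x')=r^{2m}\big(\phi_l(t)+\tfrac12\|4a_l-4a_i-n\|^2+o(1)\big).$$
For each $l$, the same expression without $o(1)$ is the value of $\Psi$ at $(t,r,4r^ma_l)$. Comparing these three values gives the following rules, where $\sigma=\pm1$.

- If $n=o(1)$, then $l=i$.
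- If $i=0$ and $n=\tau a_\sigma$ with $\tau\ge4$, then $l=\sigma$.
- If $i=\sigma$ and $n=-\tau a_\sigma$ with $\tau\ge4$, then $l=0$.

The first-order conditions on $\Sigma_l$ are

$$t'-t=l\,r'^{2m},\qquad r'-r=-2m\phi_l(t')r'^{2m-1}-4mr'^{m-1}\langle a_l,y'-y-r^mn\rangle.\tag{5.2}$$

In all cases $r'-r=\mathcal O(r^{2m-1})$. If $n=o(1)$, then

$$r'-r=-\big(2m\phi_i(t)+o(1)\big)r^{2m-1}.\tag{5.3}$$

Thus, when $n=o(1)$, $r$ decreases and $t$ is constant on $\Sigma_0$, while $r$ and $\sigma t$ both increase on $\Sigma_\sigma$.

*Step 3: the oracle.* For $j\ge1$ and a constant $B\ge1$ to be chosen, put
$$\rho_j=8^{-j},\quad\sigma_j=(-1)^j,\quad K_j=\rho_j^{-2m},\quad B_j=BK_j^{\gamma-1/2},\quad\pi_j=B_j^{-q}.$$
For $\rho_j<r\le8\rho_j$, define
$$u(x)=\begin{cases}a_{\sigma_j},&x\in\Sigma_0,\ r\le2\rho_j,\ \sigma_jt<\frac12,\\-a_{\sigma_j},&x\in\Sigma_{\sigma_j},\ r\ge4\rho_j,\\0,&\text{otherwise}.\end{cases}$$
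With $\xi$ uniform on $[0,1]$, let
$$G(x,\xi)=-B_j\big(\mathbf 1_{\{\xi\le\pi_j\}}-\pi_j\big)(0,0,u(x)),$$
and let $G=0$ at all remaining points. Then $\mathbb E\,G=0$ and $\mathbb E\|G\|^q\le2$.

Start at $x_0=(-\sigma_J/2,\,8\rho_J,\,0)$ with $k_0=K_J$, where $J$ is large. *Stage $j$* consists of the steps with $\rho_j<r\le8\rho_j$. A *hit* is a sample with $\xi\le\pi_j$. A *wait* is a maximal run of steps with $u(x_k)\ne0$. A wait in stage $j$ is *regular* if a hit occurs within its first $\rho_j^{3-2m}$ steps and the first batch containing a hit contains only one.

*Step 4: the motion while all waits are regular.* We show by induction on time that the motion described below takes place, and that

$$c_1K_j\le k+k_0\le C_1K_j\qquad\text{during stage }j,\tag{5.4}$$

with $c_1,C_1$ depending only on $m$. Choose $B=10\cdot8^mC_1^\gamma$ and $D=Bc_1^{-\gamma}$, and choose $J$ last. During a wait,
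$$n=\frac{B_j}{N_kr^m}\big(\text{number of hits}-N_k\pi_j\big)u(x_k).$$
By (5.4), the fraction lies in $[5,D]$, and $N_k\pi_j=\Theta(K_j^{-\lambda})=o(1)$. By Step 2, a batch without hits preserves the sheet. A batch with one hit switches between $\Sigma_0$ and $\Sigma_{\sigma_j}$ and ends the wait. A regular wait changes $r$ by only $\mathcal O(\rho_j^2)$.

Stage $j$ begins on $\Sigma_0$ with $\sigma_jt\in[-\frac34,-\frac12]$. The iterates then repeat the following cycle. They descend on $\Sigma_0$ to $r=(2+o(1))\rho_j$ and switch to $\Sigma_{\sigma_j}$. They move out to $r=(4+o(1))\rho_j$ and switch back.

By (5.2) and (5.3), a cycle takes $\Theta(\rho_j^{2-2m})$ steps and increases $\sigma_jt$ by $\Theta(\rho_j^2)$. For large $J$, the constants in these two estimates depend only on $m$. After $\Theta(\rho_j^{-2})$ cycles, the iterates return to $\Sigma_0$ with $\sigma_jt\in[\frac12,\frac34]$. No further wait occurs in this stage, and $r$ decreases until stage $j+1$ begins.

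Stage $j$ thus lasts between $c_2K_j$ and $C_2K_j$ steps, with $c_2,C_2$ depending only on $m$. Since $K_{j+1}=8^{2m}K_j$, the choices $c_1=\min\{1,8^{-2m}c_2\}$ and $C_1=1+2C_2$ close the induction.

*Step 5: the probability of an irregular wait.* Given that all earlier waits were regular, a wait in stage $j$ is irregular with probability at most
$$\exp\big(-cK_j^{-\lambda}\rho_j^{3-2m}\big)+CK_j^{-\lambda}\le e^{-c/\rho_j}+C\rho_j^3,$$
by (5.1). Stage $j$ contains $\mathcal O(\rho_j^{-2})$ waits. The probability that some wait is irregular is therefore at most $C\sum_{j\ge J}\rho_j$, which is less than $\frac12$ for large $J$. On the complementary event, $t_k\ge\frac12$ infinitely often and $t_k\le-\frac12$ infinitely often. □

**Remark 5.1.** In the second construction, $\mathbb E_k\|e_k\|^2\le2/N_k$. The variance condition (4.2) of [3] therefore holds with a summable tolerance $\mathcal O(k^{-\gamma})$. Taking $q=2$, we see that this condition does not imply convergence of the iterates for any $\gamma\in(1,2)$, even for semi-algebraic $F$ and bounded iterates.

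## 6. CONCLUSIONS

For tame composite problems and a constant step size, the critical growth exponent of the sampling size is $\max\{1,(q+2)/(2q-2)\}$. It equals the convex exponent $1$ exactly when $q\ge4$. Above this exponent, bounded runs converge almost surely at the last-iterate rates (1.4).

Several questions are not settled here. We do not decide the endpoint $\gamma=\gamma_q$ for $q<4$. We do not treat adaptive rules that let $N_k$ fall below the polynomial lower bound, as the relative term in the test of [3] may do. Our proof uses (A.3), which is stronger than the KL property alone. Finally, we do not claim that the Euler exponent equals the KL exponent for non-convex $F$.

## 7. APPENDIX

### 7.1. Proof of Lemma 3.1

Fix an integer $R$ and a number $p'\in(p,p^\star)$. Put $\tau=K^{-p'/2}$ and
$$D_{k,i}:=\mathbf 1_{\{\|x_k\|\le R\}}\frac{G(x_k,\xi_{k,i})-\nabla f(x_k)}{N_k}.$$
For $k\in[K,4K]$ and large $K$, (A.5) and (1.3) give
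$$\sum_i\mathbb E_k\|D_{k,i}\|^2\le CK^{-\gamma}\le\tau^2,\qquad\sum_i\mathbb E_k\|D_{k,i}\|^q\le CK^{-\gamma(q-1)}\le\tau^qK^{-1-c}.$$
By Markov's inequality, the probability that $\|D_{k,i}\|>\tau$ for some pair $(k,i)$ in the window is $\mathcal O(K^{-c})$.

Let $D'_{k,i}=D_{k,i}\mathbf 1_{\{\|D_{k,i}\|\le\tau\}}$. Since $\mathbb E_kD_{k,i}=0$,
$$\sum_i\|\mathbb E_kD'_{k,i}\|\le\tau^{1-q}\sum_i\mathbb E_k\|D_{k,i}\|^q\le\tau/K.$$

Fix $a<b$ and put $T=b-a$. Let $W$ be a coordinate of $\sum_{k=a}^{b-1}\sum_i(D'_{k,i}-\mathbb E_kD'_{k,i})$. The summands are bounded by $2\tau$. Within a batch they are conditionally independent and centered. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and successive conditioning give
$$\mathbb E\exp\big(\pm W/(2\tau\sqrt T)\big)\le e^{1/4}.$$
Hence $\mathbb P\big(|W|>\tau\sqrt T\log^2K\big)\le C\exp(-\frac12\log^2K)$.

Take a union bound over the coordinates and the $\mathcal O(K^2)$ intervals. All the failure probabilities above are summable over powers of two. By the Borel–Cantelli lemma, almost surely, for all large such $K$ and all $K\le a<b\le4K$,
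$$\Big\|\sum_{k=a}^{b-1}\sum_iD_{k,i}\Big\|\le C\tau\sqrt{b-a}\,\log^2K\le K^{-p/2}\sqrt{b-a}.$$
On the event $\sup_k\|x_k\|\le R$, this is $(\mathrm E_p)$. A union over $R$ completes the proof. □

### 7.2. A bound on logarithmic derivatives

Bounds of the following type are standard in the construction of Lipschitz stratifications; see [15].

**Lemma 7.1.** *Let $g_\omega:\mathbb R\to\mathbb R$ be a definable family. There are a constant $C$ and a definable family of non-empty finite sets $E_\omega$ such that $g_\omega$ is $C^1$ outside $E_\omega$ and*
$$|g_\omega'(t)|\le\frac{C|g_\omega(t)|}{\operatorname{dist}(t,E_\omega)}\qquad(t\notin E_\omega).$$

*Proof.* Apply Lemma 2.1 to $g_\omega'(t)$, set to zero where it is undefined. Let $E_\omega$ consist of $0$, the centers $\theta(\omega)$, the boundary points of the fibers of the covering sets, the points near which $g_\omega$ is not $C^1$, and the boundary points of $\{g_\omega=0\}$.

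Let $D=\operatorname{dist}(t,E_\omega)>0$, and assume $g_\omega'(t)\ne0$. On $[t-D/2,t+D/2]$, the derivative has constant sign and absolute value at least $c|g'_\omega(t)|$. Moreover, $g_\omega$ has no zero there. Moving from $t$ in the direction in which $|g_\omega|$ decreases gives $c|g_\omega'(t)|D/2\le|g_\omega(t)|$. □

We also use a chain rule. If $x(\cdot)$ and $F(x(\cdot))$ are differentiable at $t$ and $v\in\hat\partial F(x(t))$, then

$$(F\circ x)'(t)=\langle v,x'(t)\rangle.\tag{7.1}$$

This follows by applying the definition of $\hat\partial F$ to increments of both signs.

### 7.3. Proof of Lemma 4.3

A *tuple* is a list $\mathbf t=((x^i,v^i))_{i\le2^d}$ of elements of $\mathcal G$ with $x^i\in U_0$; repetitions are allowed. The set of tuples is definable. We may assume that it is non-empty, since otherwise the assertion is trivial.

For $P=(y,z)$ and $b=(u,\zeta)$ in $\mathbb R^{d+1}$, let $\nu_{\mathbf t}(P;b)\in[0,\infty]$ be the infimum of all $\kappa\ge0$ for which there are vectors $w^i$ satisfying

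$$\|w^i-w^l\|\le\kappa\|x^i-x^l\|,\qquad\|w^i-u\|\le\kappa\|x^i-y\|,\qquad|\langle w^i,v^i\rangle-\zeta|\le\kappa|F(x^i)-z|\tag{7.2}$$

for all $i,l$. Put $\nu:=\sup_{\mathbf t}\nu_{\mathbf t}$. This function is definable. It is subadditive and absolutely homogeneous in $b$.

*Step 1: curves.* Let $P_\omega=(y_\omega,z_\omega):\mathbb R\to\mathbb R^{d+1}$ be a definable family. We claim that there are a constant $C$ and a definable family of non-empty finite sets $E_\omega$ such that, for $t\notin E_\omega$,

$$\nu_\omega(t):=\nu(P_\omega(t);P_\omega'(t))\le C/\operatorname{dist}(t,E_\omega).\tag{7.3}$$

Set $\nu_\omega=0$ where $P_\omega$ is not differentiable. Introduce a further parameter $R>0$. Choose a tuple $\mathbf t$, definably in $(\omega,R,t)$, so that $\nu_{\mathbf t}(P_\omega(t);P'_\omega(t))$ is at least $\nu_\omega(t)/2$ if $\nu_\omega(t)<\infty$, and at least $R$ otherwise.

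Apply Lemma 7.1, in the variable $t$, to the coordinates of $P_\omega$, $x^i-x^l$ and $x^i-y_\omega$, and to $F(x^i)-z_\omega$. Let $E_{\omega,R}$ be the union of the exceptional sets. By (7.1), the vectors $w^i=\partial_tx^i$ satisfy (7.2) with $\kappa=C/\operatorname{dist}(t,E_{\omega,R})$. Both $C$ and the cardinality of $E_{\omega,R}$ are bounded independently of $(\omega,R)$.

Suppose that $\nu_\omega=\infty$ on an interval of length $D>0$. For each $R$, some point of that interval is at distance at least $cD$ from $E_{\omega,R}$. Then $R\le C/(cD)$ for every $R$, which is impossible. Hence $\{\nu_\omega=\infty\}$ is finite, and (7.3) holds with $E_\omega=E_{\omega,1}\cup\{\nu_\omega=\infty\}$.

*Step 2: the sets $X^j$.* We construct closed sets with $\dim X^j\le j$ by downward induction. All choices are made definably in $(R_1,R_2,z_0)$, so all constants are independent of these parameters. If $\dim X^j<j$, put $X^{j-1}=X^j$.

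Suppose that $\dim X^j=j\ge1$. Use the coordinates $(y/R_1,z/R_2)$, in which $\|\cdot\|_*$ is Euclidean. At each regular point of $X^j$, choose a coordinate $j$-plane onto which the tangent space projects with the largest Jacobian. Cell decomposition then gives a non-empty closed set $Y\subset X^j$ with $\dim Y<j$ and the following property. The set $X^j\setminus Y$ is a disjoint union of boundedly many relatively open $C^1$ graphs over open subsets of coordinate $j$-planes, with derivatives bounded in terms of $d$ alone. The frontiers of these graphs lie in $Y$.

Let $\psi:V\to X^j$ be the parametrization of one graph. Apply Step 1 to the restrictions of $\psi$ to the lines parallel to the $i$-th axis, extended by zero outside $V$. The remaining coordinates act as parameters. The exceptional points in $V$ form a definable set of dimension less than $j$. Let $X^{j-1}$ be the union of $Y$ and the closures of the images of these sets, over all graphs and all $i$.

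Start from $t\in V$ and move along the $i$-th line towards the nearest point of its exceptional set $E$. One either reaches that point within $V$ or meets the boundary of $V$. In both cases the image path ends in $X^{j-1}$. Hence
$$\operatorname{dist}_*(\psi(t),X^{j-1})\le C\operatorname{dist}(t_i,E).$$
By (7.3) and subadditivity,

$$\nu(P;b)\le\frac{C\|b\|_*}{\operatorname{dist}_*(P,X^{j-1})}\qquad\text{for }P\in X^j\setminus X^{j-1},\ b\in T_PX^j.\tag{7.4}$$

*Step 3: the pieces and the fields.* The sets $X^j\cap Q$ form a definable family. Take their cells as the pieces; the number of cells is bounded by some $M$. For $j=0$, the pieces are points, and $w=0$ works.

Let $j\ge1$. Each cell is definably homeomorphic to an open cube, uniformly in the parameters. Any two points $(y,z)$ and $(y',z')$ of a cell are therefore joined in it by a continuous path $P(t)$, $0\le t\le1$, from a fixed definable family. Each coordinate of this path has boundedly many $C^1$ monotone pieces. Thus the path is absolutely continuous and
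$$\int_0^1\|P'(t)\|_*\,dt\le C\operatorname{diam}_*Q.$$

Fix a tuple from $\mathcal G_Q$. By (7.4), for all but finitely many $t$ we can choose, definably in $t$, vectors $w^i(t)$ that satisfy (7.2) for $(P(t);P'(t))$ with constant $2C\|P'(t)\|_*/\operatorname{dist}_*(Q,X^{j-1})$. On $Q$, the factors $\|x^i-y\|$ and $|F(x^i)-z|$ in (7.2) are at most $2\rho$ and $2H$. The integrals $w^i=\int_0^1w^i(t)\,dt$ therefore exist and satisfy
$$\|w^i-w^l\|\le\kappa\|x^i-x^l\|,\qquad\|w^i-(y'-y)\|\le\kappa\rho,\qquad|\langle w^i,v^i\rangle-(z'-z)|\le\kappa H,$$
with $\kappa=C\operatorname{diam}_*Q/\operatorname{dist}_*(Q,X^{j-1})$.

The last two conditions assign a non-empty compact convex set to each $(x,v)\in\mathcal G_Q$. Lemma 2.2, with the pseudometric $\|x-x'\|$, now gives the required field after enlarging $C$. □

### 7.4. Proof of Lemma 4.4

If $\mathcal G_H$ is empty for all small $H$, there is nothing to prove. Otherwise, by o-minimality, it is non-empty for all small $H$. For $\lambda>0$ and a list $((x^i,v^i))_{i\le2^d}$ in $\mathcal G_H$, consider the constraints

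$$\|w^i-w^l\|\le\lambda\|x^i-x^l\|,\qquad\langle w^i,v^i\rangle\ge H.\tag{7.5}$$

Define the *cost* of the list as $\min\{1,\inf\max_i\|w^i\|\}$, where the infimum is over solutions of (7.5). Let $m(H,\lambda)$ be the supremum of the costs. This is a definable function. Choose, definably in $(H,\lambda)$, a list of cost at least $m(H,\lambda)/2$.

Apply Lemma 7.1 in the variable $H$. There is a constant $C_2$, independent of $\lambda$, such that for each $\lambda$ and all sufficiently small $H$,
$$H\|\partial_H(x^i-x^l)\|\le C_2\|x^i-x^l\|.$$
Fix $\lambda=2C_2$ and put $w^i=2H\,\partial_Hx^i$. Then the first constraint in (7.5) holds.

The derivative of $H\mapsto F(x^i)-z$ has a limit as $H\downarrow0$. By l'Hôpital's rule, this limit equals $\lim_{H\downarrow0}(F(x^i)-z)/H\in[1,4]$. By (7.1), the second constraint in (7.5) therefore holds for small $H$.

Each coordinate of $H\,\partial_Hx^i$ also has a limit in $[-\infty,\infty]$. This limit is zero, since otherwise integration would make $x^i$ unbounded. Hence $m(H,\lambda)\to0$ as $H\downarrow0$. By polynomial boundedness, there is $\vartheta\in(0,\frac12)$ with $m(H,\lambda)<H^\vartheta<1$ for all small $H$.

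Every list in $\mathcal G_H$ thus admits a solution of (7.5) with $\|w^i\|\le H^\vartheta$. Apply Lemma 2.2 to the sets
$$\{w:\|w\|\le H^\vartheta,\ \langle w,v\rangle\ge H\},\qquad(x,v)\in\mathcal G_H.$$
The resulting field is $C\lambda$-Lipschitz and satisfies (2.1). □
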